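\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\gen}{\mathscr{L}}
\newcommand{\Wi}{\mathscr{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Asymptotically Lossless Convex Optimization of the Long-Run Tracking Error of Stochastic Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper presents a convex synthesis of tracking controllers for input-affine It\^o stochastic nonlinear systems, whose certified long-run error can be brought arbitrarily close to the best attainable by any nonanticipative controller. The CV-STEM method of Tsukamoto and Chung minimizes an upper bound on the steady-state mean squared tracking error, and this bound can exceed the optimum by an arbitrary factor. We assume locally Lipschitz dynamics of one-sided linear growth, bounded input and noise matrices, compact convex input sets of linear growth, and one nominal controller with a Lyapunov function of the kind that CV-STEM supplies. The system may be time-varying and the noise degenerate. An exponential change of variables and a small dither on the measured state turn the joint search for a Lyapunov function and a feedback into linear matrix inequalities. We prove that the infimum of the certified values over the scalar design parameters equals the optimal worst-case long-run average of the mean squared error. For time-invariant data, finite semidefinite programs suffice. If the noise is also nondegenerate, the nearly optimal bound holds at every instant, up to a transient that decays at the nominal rate. We do not bound the size of the programs.
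\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{ccurate} trajectory tracking under persistent noise is a basic requirement for autonomous vehicles, and it is hard to optimize when the dynamics are nonlinear. The generator of a Lyapunov function contains the product of its gradient with the feedback, so the joint search for the two is not convex. Tsukamoto and Chung~\cite{cvstem} address this with ConVex optimization-based Stochastic steady-state Tracking Error Minimization (CV-STEM). For a contraction metric $M$ with $\underline m I\preceq M\preceq\overline m I$, their Theorem~4 bounds the tracking error $e$ by
\begin{equation}\label{eq:source}
E\|e(t)\|^2\le \frac{C}{2\alpha}+\frac{E[V(0)]}{\underline m}\exp(-2\alpha t),
\end{equation}
where $C$ is at least $\overline m/\underline m$ times the squared noise bound. Their main result, Theorem~5, shows that greedily minimizing an upper bound on $C/(2\alpha)$ is equivalent to a convex problem. The value of that problem is not compared with the error that the best controller achieves. Here we give a convex formulation for which this gap can be made arbitrarily small.

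\subsection{Contributions}
All results hold under Assumptions~\ref{as:plant} and~\ref{as:nominal}: local regularity and growth bounds that are uniform in time, convex input sets, and one nominal controller with a generator inequality of the kind behind \eqref{eq:source}. The benchmark $J_0^*$ is the least long-run average of $E\|e\|^2$ that nonanticipative controllers with values in the input sets can guarantee for all initial states and times.

1) We give Linear Matrix Inequality (LMI) constraints that are jointly convex in a transformed Lyapunov function and a transformed feedback. Each feasible point yields a controller with an explicit bound on its average error from every initial state. The mean squared error remains exponentially bounded at the nominal rate (Theorem~\ref{thm:bound}). No relation between the noise and input matrices is needed. Where the noise does not cover the input directions, the controller dithers its own measurement.

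2) We prove that the infimum of the certified values over the scalar design parameters is exactly $J_0^*$ (Theorem~\ref{thm:main}). This is our main result. It replaces the equivalence to a greedy surrogate in \cite[Thm.~5]{cvstem} by equivalence to the infinite-horizon control problem. The bound \eqref{eq:source} can also be imposed, up to any $\varepsilon>0$, by restricting the input sets (Corollary~\ref{cor:keep}).

3) For time-invariant data, finite Semidefinite Programs (SDPs) approach $J_0^*$ from above (Theorem~\ref{thm:finite}). If the noise is also nondegenerate, they give a bound of the form \eqref{eq:source} with the same rate and with $J_0^*+\varepsilon$ in place of $C/(2\alpha)$. No admissible controller can lower this constant below $J_0^*$ (Theorem~\ref{thm:point}).

4) A planar example shows that the improvement over the bounds of \cite{cvstem,nscm} can be an arbitrarily large factor.

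For time-varying data or degenerate noise, we prove optimality only for the time average. The optimum is approached and need not be attained, and we make no claim of computational efficiency.

\subsection{Related Work}
Contraction analysis~\cite{ls} was extended to It\^o systems in \cite{pham,dani}. The modified CV-STEM of \cite{nscm}, surveyed in \cite{tutorial}, has simpler constraints than \cite{cvstem} and an affine objective, but it still minimizes a bound proportional to the condition number of the metric. Recent work characterizes contraction under common noise~\cite{koo}, and derives concentration bounds and tubes for contracting closed loops~\cite{liu,ma}. These results concern the behavior of a contracting system, whereas our comparison is with all admissible controllers.

The transformation $V=-\lambda\log\psi$ is classical~\cite{fleming}. It linearizes the Hamilton--Jacobi--Bellman (HJB) equation when the noise covariance equals a multiple of the weighted input matrix $BR^{-1}B^\top$~\cite{kappen,todorov}. The closest work to ours is that of Leong, Horowitz, and Burdick~\cite{leong}. Under this matching condition they compute stochastic control Lyapunov functions for first-exit problems by SDP, and they approximate other systems by matched ones. We use the same transformation, but require convexity instead of linearity. Matching then becomes an inequality, which an arbitrarily small dither enforces.

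Exact convex formulations of stochastic control are also known in terms of occupation measures and densities~\cite{bb,houska}. Their moment relaxations bound the optimal cost from below~\cite{lamperski}. Our decision variable is a Lyapunov function, so every feasible point bounds the cost of its own controller from above. For deterministic systems, densities give convex stabilization~\cite{ppr} and upper bounds that converge to the optimal cost~\cite{korda}. Completeness of certificates for long-run average costs is studied in \cite{bahari}.

Several devices in the proofs have precedents. The product variable $y=\psi k$ is modeled on \cite{ppr}. The dither is related to control with a guide~\cite{ks} and to Krylov's shaking of coefficients~\cite{krylov}. We join two controllers by hysteresis as in \cite{prieur}, and select feedbacks by a partition of unity as in \cite{artstein}. The Appendix uses a Bochner-type integration by parts to obtain a smooth analogue of the inf-convolution estimates for viscosity solutions~\cite{cil}.

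\subsection{Paper Organization}
Section~\ref{sec:problem} states the problem. Section~\ref{sec:design} gives the convex constraints and the controller, and Sec.~\ref{sec:lossless} proves that they lose nothing in the limit. Section~\ref{sec:finite} treats time-invariant data, Sec.~\ref{sec:example} contains the example, and Sec.~\ref{sec:conclusion} concludes.

\subsection{Notation}
The Euclidean and induced norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the closed ball of radius $r$ about the origin $\Ball_r$. The symbols $\nabla$ and $\nabla^2$ refer to the state variable. A $C^{2,1}$ function has two continuous derivatives in the state and one in time. We write $a\wedge b=\min\{a,b\}$, and $\tau_\rho$ for the first time at which $\|e\|\ge\rho$.

\section{Stochastic Tracking with a Nominal Controller}\label{sec:problem}
\subsection{Problem Formulation}
Let $(x_d,u_d)$ be a desired trajectory of an input-affine It\^o system with state $x\in\R^n$ and input $u\in\R^m$. In the variables $e=x-x_d$ and $v=u-u_d$, the system has the form
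\begin{equation}\label{eq:plant}
de=(F(e,t)+B(e,t)v)\,dt+G(e,t)\,d\Wi,\qquad v\in\cU(e,t),
\end{equation}
where $\Wi$ is a Wiener process. Its generator is
$\gen^vV=\partial_tV+(F+Bv)^\top\nabla V+\frac12\Tr(GG^\top\nabla^2V)$.

\begin{assumption}\label{as:plant}
The sets $\cU(e,t)=\{\kappa(e,t,w):w\in\cP\}$ are convex, where $\cP$ is a compact subset of a Euclidean space. The functions $F,B,G,\kappa$ are continuous. On each ball they are bounded and Lipschitz in $e$, uniformly in $(t,w)$. For some $L>0$,
\[
e^\top F\le L(1+\|e\|^2),\quad \|B\|\le L,\quad \|G\|_F\le L,\quad \|\kappa\|\le L(1+\|e\|).
\]
\end{assumption}

\begin{assumption}\label{as:nominal}
There are a feedback $k_0=\kappa(\cdot,\cdot,w_0)$ with $w_0\in\cP$, a function $V_0\in C^{2,1}$, and positive constants such that
\begin{equation}\label{eq:nominal}
\underline m\|e\|^2\le V_0\le\overline m\|e\|^2,\qquad
\|\nabla V_0\|\le L_0(1+\|e\|^2),\qquad
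\gen^{k_0}V_0\le-2\alpha V_0+c_0 .
\end{equation}
Moreover, $\nabla^2V_0$ is bounded on each ball, uniformly in $t$.
\end{assumption}

\begin{remark}
Take $V_0=e^\top Me$, $k_0=-R^{-1}B^\top Me$, and $c_0=\underline mC$. The last inequality in \eqref{eq:nominal} is then the one through which \cite[Thm.~4]{cvstem} is proved, specialized to the straight path from $x_d$ to $x$. The bounds imposed there on $M$ and its first two derivatives give the other conditions on $V_0$. A typical input set is $\{v:\|v-k_0\|\le\bar k(1+\|e\|)\}$, with $\bar k$ as large as desired.
\end{remark}

\subsection{Optimal Steady-State Error}
An \emph{admissible process} from $(a,s)$ is a solution of \eqref{eq:plant} with $e(s)=a$, on any filtered probability space, with a progressively measurable input $v(t)\in\cU(e(t),t)$. This covers dynamic and randomized controllers. By measurable selection, $v(t)=\kappa(e(t),t,w(t))$ for a progressively measurable $w$. For an input weight $\gamma\ge0$, put $\ell(e,v)=\|e\|^2+\gamma\|v\|^2$ and
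\begin{equation}\label{eq:Jstar}
J_\gamma^*=\sup_{\rho>0}\ \liminf_{T\to\infty}\ \sup_{\|a\|\le\rho,\ s\ge0}\ \inf\ \frac1T\,E\int_s^{s+T}\ell\,dt ,
\end{equation}
where the infimum is over admissible processes from $(a,s)$. The competing controller may thus be tailored to the initial state, the initial time, and the horizon.

\begin{lemma}\label{lem:basic}
Under Assumptions~\ref{as:plant} and~\ref{as:nominal}, the following hold.
\begin{enumerate}
\item[(a)] Suppose that an admissible controller gives $E\|e(t)\|^2\le J+K(a)\exp(-\beta(t-s))$ from every $(a,s)$, with $\beta>0$ and $K$ locally bounded. Then $J\ge J_0^*$. In particular, $J_0^*\le c_0/(2\alpha\underline m)$.
\item[(b)] $J_0^*\le J_\gamma^*\le J_0^*+2\gamma L^2(1+J_0^*)$.
\item[(c)] There is $L'$ such that every admissible process satisfies
\begin{equation}\label{eq:exit}
\mathbb P(\tau_\rho\le s+T)\le \exp(L'T)(1+\|a\|^2)^2\rho^{-4}.
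\end{equation}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Assumption~\ref{as:plant} gives $\gen^v(1+\|e\|^2)^2\le L'(1+\|e\|^2)^2$. The supermartingale maximal inequality yields (c) and excludes explosion. For (a), integrate the assumed bound in time. By \eqref{eq:nominal} and Dynkin's formula, $k_0$ satisfies it with $J=c_0/(2\alpha\underline m)$. Part (b) follows from $\|v\|^2\le2L^2(1+\|e\|^2)$.
\end{IEEEproof}

For CV-STEM, $c_0/(2\alpha\underline m)$ is the constant $C/(2\alpha)$ of \eqref{eq:source}. From now on we fix $\gamma>0$; by part (b), the pure tracking error is recovered as $\gamma\to0$. We rescale $V_0$, together with $\underline m,\overline m,L_0,c_0$, so that $\alpha\underline m\ge1+2\gamma L^2$. Then $\ell\le\alpha V_0+2\gamma L^2$, and hence
\begin{equation}\label{eq:r0}
\gen^{k_0}V_0+\ell(e,k_0)\le r_0^2-\|e\|^2,\qquad r_0=(c_0+2\gamma L^2)^{1/2}.
\end{equation}

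\section{Main Result 1: Convex Control Design with Stability Guarantees}\label{sec:design}
The design has four scalar parameters: a radius $r>r_0$, a gradient bound $\Lambda>0$, a dither amplitude $\sigma\in[0,1]$, and a scale $\lambda>0$. They must satisfy
\begin{equation}\label{eq:cover}
\lambda BB^\top\preceq2\gamma\Sigma\ \text{ on }\Ball_r\times\R_{\ge0},\qquad \Sigma=GG^\top+\sigma^2I .
\end{equation}
For any $\sigma>0$ this holds with $\lambda=2\gamma\sigma^2/L^2$. If $BB^\top$ is bounded by a constant multiple of $GG^\top$, one can take $\sigma=0$.

\subsection{Convex Constraints}
Let $\cD=\Ball_r\times\Ball_1\times\R_{\ge0}$. For $(e,\xi,t)\in\cD$, the \emph{dithered state} is $z=e+\sigma\xi$, and we define
\[
\gen_\sigma^vV=\partial_tV(z,t)+(F(e,t)+B(e,t)v)^\top\nabla V(z,t)+\tfrac12\Tr\big(\Sigma(e,t)\nabla^2V(z,t)\big).
\]
The coefficients are evaluated at $e$ and the derivatives at $z$. When $\sigma=0$, we fix $\xi=0$ throughout.

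The decision variables are a positive function $\psi\in C^{2,1}(\Ball_{r+\sigma}\times\R_{\ge0})$ and a continuous function $y:\cD\to\R^m$ that is Lipschitz in $(e,\xi)$, uniformly on bounded time intervals. With $\psi$ and $\nabla\psi$ evaluated at $(z,t)$, put
\[
S=\begin{bmatrix}\Sigma/(2\lambda)&-B/2\\-B^\top/2&\gamma I\end{bmatrix},\qquad
\zeta=\begin{bmatrix}\lambda\nabla\psi\\ y\end{bmatrix}.
\]
By a Schur complement, \eqref{eq:cover} is equivalent to $S\succeq0$. We call $(\psi,y)$ \emph{feasible at level} $J\ge0$ if, on $\cD$,
\begin{align}
&\begin{bmatrix}\lambda\gen_\sigma^0\psi+(J-\|e\|^2)\psi&\zeta^\top S^{1/2}\\ S^{1/2}\zeta&\psi I\end{bmatrix}\succeq0,\label{eq:C1}\\
&y\in\psi\,\cU(e,t),\label{eq:C2}\\
&\lambda\|\nabla\psi\|\le\Lambda\psi,\label{eq:C3}\\
&\psi(e,t)\ge\exp(-V_0(e,t)/\lambda)\quad\text{if }\|e\|\le r_0,\label{eq:C4}\\
&\psi(z,t)\le\exp(-V_0(e,t)/\lambda)\quad\text{if }\|e\|=r.\label{eq:C5}
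\end{align}
It is \emph{strictly feasible} if \eqref{eq:C1} and \eqref{eq:C3}--\eqref{eq:C5} are strict at every point.

\begin{lemma}\label{lem:convex}
Suppose \eqref{eq:cover} holds. For each $J$, the feasible pairs form a convex set. Under the change of variables $V=-\lambda\log\psi$, $k=y/\psi$, the constraints \eqref{eq:C1}--\eqref{eq:C5} are equivalent to
\begin{align}
&\gen_\sigma^kV+\ell(e,k)\le J,\qquad k\in\cU(e,t),\qquad\|\nabla V\|\le\Lambda,\label{eq:V1}\\
&V(e,t)\le V_0(e,t)\ \text{ if }\|e\|\le r_0,\qquad V(z,t)\ge V_0(e,t)\ \text{ if }\|e\|=r,\label{eq:V2}
\end{align}
and strict inequalities correspond to strict inequalities.
\end{lemma}
\begin{IEEEproof}
The matrix in \eqref{eq:C1} is linear in $(\psi,y)$, the constraints \eqref{eq:C2} and \eqref{eq:C3} define convex cones, and \eqref{eq:C4} and \eqref{eq:C5} are affine. Since $\nabla V=-\lambda\nabla\psi/\psi$ and $\nabla^2V=-\lambda\nabla^2\psi/\psi+\lambda\nabla\psi\nabla\psi^\top/\psi^2$, we have
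\[
\psi\big(J-\gen_\sigma^kV-\ell(e,k)\big)=\lambda\gen_\sigma^0\psi+(J-\|e\|^2)\psi-\zeta^\top S\zeta/\psi .
\]
The right-hand side is the Schur complement of $\psi I$ in \eqref{eq:C1}. The other equivalences follow by substitution.
\end{IEEEproof}

\begin{remark}
If \eqref{eq:cover} is an equality and $y$ is unconstrained, then $\min_y\zeta^\top S\zeta=0$. The constraint \eqref{eq:C1} then reduces to a linear inequality of the type used in \cite{leong}.
\end{remark}

\subsection{Feedback Control Design}
A feasible pair defines a controller with two modes.
\begin{itemize}
\item In the \emph{nominal mode}, $v=k_0(e,t)$. As soon as $\|e\|\le r_0$, the controller sets $\xi=0$ and enters the optimized mode.
\item In the \emph{optimized mode}, $v=k(e,\xi,t)$. If $\sigma>0$, then $\xi$ follows an internally generated standard Wiener process in $\R^n$, independent of $\Wi$, and is reset to $0$ whenever $\|\xi\|=1$. When $\|e\|=r$, the controller returns to the nominal mode.
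\end{itemize}
The controller starts in the nominal mode, and switches at once if $\|a\|\le r_0$. Between events the closed loop has a unique strong solution, which does not explode by \eqref{eq:exit}. Events do not accumulate, because $r>r_0$ and because $e$ and the Wiener processes are continuous.

\subsection{Stability Analysis}
\begin{theorem}\label{thm:bound}
Suppose Assumptions~\ref{as:plant} and~\ref{as:nominal} and \eqref{eq:cover} hold, and let $(\psi,y)$ be feasible at level $J$. Then, from every $(a,s)$ and for all $T\ge0$ and $t\ge s$, the controller above satisfies
\begin{align}
E\int_s^{s+T}\ell\,dt&\le(J+n\Lambda\sigma)T+V_0(a,s)+\Lambda r,\label{eq:avg}\\
E\,V_0(e(t),t)&\le\frac{c_0+\Delta}{2\alpha}+V_0(a,s)\exp(-2\alpha(t-s)),\label{eq:expo}
\end{align}
where $\Delta=\sup_\cD\max\{0,\nabla V_0(e,t)^\top B(k-k_0)\}<\infty$. Dividing \eqref{eq:expo} by $\underline m$ gives a bound on $E\|e(t)\|^2$.
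\end{theorem}
\begin{IEEEproof}
Let $\mathcal V=V_0(e,t)$ in the nominal mode and $\mathcal V=V(z,t)+\Lambda\sigma\|\xi\|^2$ in the optimized mode. In the latter, $z$ has drift $F+Bk$ and covariance rate $\Sigma$. By It\^o's formula, \eqref{eq:r0}, and \eqref{eq:V1}, the drift of $\mathcal V$ between events is at most $J+n\Lambda\sigma-\ell$ in both modes.

By \eqref{eq:V2}, $\mathcal V$ does not increase at a change of mode. It does not increase at a reset either, since $V(e,t)\le V(e+\sigma\xi,t)+\Lambda\sigma$. Every $e\in\Ball_r$ is within distance $r$ of some $e'$ with $\|e'\|=r$, so $V(e+\sigma\xi,t)\ge V(e'+\sigma\xi,t)-\Lambda r\ge-\Lambda r$. Thus $\mathcal V\ge-\Lambda r$ always, and initially $\mathcal V\le V_0(a,s)$. Stop at the earliest of $s+T$, $\tau_N$, and the $N$th event, take expectations, and let $N\to\infty$. This gives \eqref{eq:avg}.

In both modes $\gen^vV_0\le-2\alpha V_0+c_0+\Delta$, which gives \eqref{eq:expo} by Dynkin's formula.
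\end{IEEEproof}

\subsection{Robustness against Additive Disturbances}
\begin{corollary}
In the setting of Theorem~\ref{thm:bound}, suppose also that $\|\nabla V_0\|\le\Lambda'(1+\|e\|)$ with $\Lambda'\ge\Lambda$. Add a progressively measurable, locally square-integrable disturbance $d(t)$ to the drift of \eqref{eq:plant}. Then, for every $\varepsilon\in(0,1)$,
\[
(1-\varepsilon)E\int_s^{s+T}\ell\,dt\le(J+n\Lambda\sigma+\varepsilon)T+V_0(a,s)+\Lambda r+\frac{\Lambda'^2}{2\varepsilon}E\int_s^{s+T}\|d\|^2dt .
\]
\end{corollary}
\begin{IEEEproof}
The drift of $\mathcal V$ increases by at most $\Lambda'(1+\|e\|)\|d\|\le\varepsilon(1+\ell)+\Lambda'^2\|d\|^2/(2\varepsilon)$. The rest of the proof of \eqref{eq:avg} is unchanged.
\end{IEEEproof}

\section{Main Result 2: Losslessness of the Convex Formulation}\label{sec:lossless}
We now construct feasible points at every level above $J_\gamma^*$. An optimal value function cannot be used directly. With degenerate noise it need not be differentiable, and on an infinite horizon it need not be Lipschitz. We therefore smooth finite-horizon value functions, and then join them by the convexity in Lemma~\ref{lem:convex}.

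\subsection{Smooth Approximate Value Functions}
\begin{lemma}\label{lem:smooth}
Let $\mathcal I=[s_0,s_1]$ have length at most $T_1$. Let the drift $b(e,t,w)$, the diffusion $\Gamma(e,t)$, the running cost $c(e,t,w)\ge0$, and the terminal cost $\Psi(e)\ge0$ be continuous on $\R^n\times\mathcal I\times\cP$ and vanish for large $\|e\|$. Suppose they are bounded by $L_1$ and $L_1$-Lipschitz in $e$. There is $K$, depending only on $L_1$, $T_1$, and the dimensions, such that for each $\mu\in(0,1]$ some $U\in C^{2,1}(\R^n\times\mathcal I)$ has the following properties.
\begin{enumerate}
\item[(a)] $0\le U\le T_1\sup c+\sup\Psi$, $\ \|\nabla U\|\le K$, and $|U(\cdot,s_1)-\Psi|\le K\mu$.
\item[(b)] Let $s\in\mathcal I$, let $\tau\in[s,s_1]$ be a stopping time, and let $de=b(e,t,w(t))dt+\Gamma d\Wi$ on $[s,\tau]$, with $e(s)=a$ and $w$ progressively measurable. Then
\[
U(a,s)\le E\Big[\int_s^\tau c\,dt+U(e(\tau),\tau)\Big]+K\mu .
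\]
\item[(c)] Fix $(e,t)$, $\beta\ge0$, and $z$ with $\|z-e\|\le\sigma$. Suppose that either $\sigma=\mu$, or $\sigma=0$ and
\[
|(b(e,t,w)-b(e,t,w'))^\top p|\le\beta\|\Gamma(e,t)^\top p\|\quad\text{for all }w,w'\in\cP,\ p\in\R^n .
\]
Then, with the data evaluated at $(e,t)$ and the derivatives at $(z,t)$,
\[
\min_{w\in\cP}\Big\{\partial_tU+b^\top\nabla U+\tfrac12\Tr\big((\Gamma\Gamma^\top+\sigma^2I)\nabla^2U\big)+c\Big\}\le K(1+\beta)^2\mu .
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\subsection{Convex Optimization Formulation}
In view of \eqref{eq:avg}, the value certified by the convex constraints is
\begin{equation}\label{eq:Jcv}
\mathcal J_{cv}(\gamma,r,\Lambda,\sigma,\lambda)=n\Lambda\sigma+\inf\{J\ge0:\ \text{\eqref{eq:C1}--\eqref{eq:C5} are feasible}\}.
\end{equation}
The feasible set is convex and grows with $J$. So \eqref{eq:Jcv} is quasiconvex, like a generalized eigenvalue problem~\cite{lmi}, and reduces to convex feasibility problems by bisection on $J$.

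\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:plant} and~\ref{as:nominal} hold, and let $\gamma>0$ and $J>J_\gamma^*$. For every sufficiently large $r$ there are $\bar\Lambda$ and $\bar\sigma>0$ such that \eqref{eq:C1}--\eqref{eq:C5} are strictly feasible at level $J$ for all $\Lambda\ge\bar\Lambda$, $\sigma\in[0,\bar\sigma]$, and $\lambda>0$ satisfying \eqref{eq:cover}. Consequently, over parameters satisfying \eqref{eq:cover},
\begin{equation}\label{eq:main}
\inf_{r,\Lambda,\sigma,\lambda}\mathcal J_{cv}=J_\gamma^*,\qquad\inf_{\gamma,r,\Lambda,\sigma,\lambda}\mathcal J_{cv}=J_0^* .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Put $\varepsilon=(J-J_\gamma^*)/4$, $J_1=J_\gamma^*+\varepsilon$, and $J_2=J_\gamma^*+2\varepsilon$. In steps a) and b) we fix a horizon and a barrier. In c)--e) we build a solution of \eqref{eq:V1} and \eqref{eq:V2} on each time block. In f) we join the blocks, and in g) we deduce \eqref{eq:main}.

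a) \emph{Horizon.} By \eqref{eq:Jstar}, there is $T\ge1$ such that
\begin{equation}\label{eq:T}
(\overline mJ_1+r_0^2)\sqrt T+9\le\varepsilon T
\end{equation}
and such that from every $(a,s)$ with $\|a\|\le r_0$ some admissible process has
\begin{equation}\label{eq:good}
E\int_s^{s+T}\ell\,dt\le J_1T .
\end{equation}
By \eqref{eq:exit}, there is $\rho>r_0$ such that all admissible processes starting in $\Ball_{r_0}$ satisfy
\begin{equation}\label{eq:rho}
\mathbb P(\tau_\rho\le s+T)\,(\overline m\rho^2+r_0^2T)\le1 .
\end{equation}
Let $\chi_\rho(e)=\min\{1,\max\{0,\rho+1-\|e\|\}\}$ and $\hat\kappa=\chi_\rho\kappa+(1-\chi_\rho)k_0$. By convexity, $\hat\kappa$ takes values in $\cU(e,t)$. It equals $\kappa$ on $\Ball_\rho$. It equals $k_0$ outside $\Ball_{\rho+1}$, and also whenever $w=w_0$.

b) \emph{Barrier.} Let $p=\alpha\underline m^2/(LL_0)^2$. Since $\|G^\top\nabla V_0\|\le LL_0(1+V_0/\underline m)$, for large $V_0$ we have
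\[
\gen^{k_0}V_0^{1+p}\le(1+p)V_0^p\Big(-2\alpha V_0+c_0+\frac{\alpha(\underline m+V_0)^2}{2V_0}\Big)\le0 .
\]
Take a smooth nondecreasing $\phi$ that vanishes on $[0,\overline m(\rho+2)^2]$ and equals the power $1+p$ for large arguments. By \eqref{eq:nominal}, $\gen^{k_0}\phi(V_0)$ is bounded above on each sublevel set of $V_0$, and hence everywhere. So a small positive multiple $\Phi$ of $\phi(V_0)$ satisfies
\begin{equation}\label{eq:barrier}
\gen^{k_0}\Phi\le\varepsilon .
\end{equation}
The function $\Phi$ and its derivatives vanish on $\Ball_{\rho+2}$, and $\Phi/\|e\|^2\to\infty$ as $\|e\|\to\infty$, uniformly in $t$. Therefore every sufficiently large $r\ge\rho$ satisfies
\begin{equation}\label{eq:r}
\Phi(z,t)>\overline mr^2+2J_2T\quad\text{whenever }\|z\|\ge r-1 .
\end{equation}
Fix such an $r$. We claim that, for some $K'$ independent of $\sigma$,
\begin{equation}\label{eq:barrier2}
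\gen_\sigma^{\hat\kappa(e,t,w)}\Phi\le\varepsilon+K'\sigma\quad\text{on }\cD\times\cP .
\end{equation}
If $\|z\|\le\rho+2$, the left-hand side is zero. Otherwise $\|e\|>\rho+1$ and $\hat\kappa=k_0$. We then compare with \eqref{eq:barrier} at $(z,t)$, using that on $\Ball_{r+1}$ the coefficients are Lipschitz and $\nabla\Phi,\nabla^2\Phi$ are bounded, uniformly in $t$.

c) \emph{Block problems.} For $j\ge1$, let $t_j=jT$, $t_0=0$, and $\mathcal I_j=[\max\{0,t_{j-1}-1\},t_j]$. For a radius $R>r+1$, let $U_j$ be given by Lemma~\ref{lem:smooth} on $\mathcal I_j$ with
\[
b=\chi_R(F+B\hat\kappa),\quad\Gamma=\chi_RG,\quad c=\chi_R\,\ell(e,\hat\kappa),\quad\Psi=\chi_RV_0(\cdot,t_j).
\]
Part (a) gives $U_j\le K_TR^2$, where $K_T$ is independent of $R$, $j$, and $\mu$. By \eqref{eq:exit}, we can fix $R$ so that
\begin{equation}\label{eq:R}
K_TR^2\,\mathbb P(\tau_R\le s+T)\le1
\end{equation}
for all admissible processes starting in $\Ball_{r+1}$. The constant $K$ of Lemma~\ref{lem:smooth} is now fixed. It is independent of $j$, because our assumptions are uniform in time.

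If $\sigma>0$, take $\mu=\sigma$ and $\beta=0$. If $\sigma=0$, then \eqref{eq:cover} gives the hypothesis of Lemma~\ref{lem:smooth}(c) on $\Ball_r$ with $\beta=2L(1+r)\sqrt{2\gamma/\lambda}$, and $\mu$ is free. Choose $\bar\sigma\le1$ in the first case, and $\mu$ in the second, so small that
\begin{equation}\label{eq:mu}
K(1+\beta)^2\mu+K'\sigma<\min\{1,\varepsilon\}.
\end{equation}

d) \emph{Cost of a block.} Let $Z=U_j-V_0$. We show that
\begin{equation}\label{eq:Z}
Z\le J_2T-2\quad\text{on }\Ball_{r+1}\times[t_{j-1},t_j].
\end{equation}
Run the nominal feedback from a point $(a,s)$ of this set, and let $\tau\in[s,t_j]$ be a stopping time. Apply Lemma~\ref{lem:smooth}(b) to $U_j$, and Dynkin's formula with \eqref{eq:r0} to $V_0$, both up to $\tau\wedge\tau_R$. The event $\{\tau_R<\tau\}$ contributes at most $1$ by \eqref{eq:R}, so
\begin{equation}\label{eq:Zstop}
Z(a,s)\le2+E\Big[\int_s^{\tau\wedge\tau_R}(r_0^2-\|e\|^2)\,dt+Z(e(\tau),\tau)\mathbf 1_{\{\tau\le\tau_R\}}\Big].
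\end{equation}
By Lemma~\ref{lem:smooth}(a), $|Z(\cdot,t_j)|\le1$ on $\Ball_R$. Taking $\tau=t_j$ therefore gives
\begin{equation}\label{eq:crude}
Z(a,s)\le r_0^2(t_j-s)+3 .
\end{equation}

Next let $\|a\|\le r_0$ and $t_j-s>\sqrt T$, and take a process satisfying \eqref{eq:good}. There is a deterministic time $t'\in[t_j-\sqrt T,t_j]$ with $E\|e(t')\|^2\le J_1\sqrt T$. Up to $\tau=t'\wedge\tau_\rho$, the process solves the equation of Lemma~\ref{lem:smooth}(b), because $\hat\kappa=\kappa$ on $\Ball_\rho$. That lemma, \eqref{eq:crude} at $(e(\tau),\tau)$, and \eqref{eq:rho} give
\begin{align*}
Z(a,s)\le U_j(a,s)&\le J_1T+4+E\big[V_0(e(\tau),\tau)+r_0^2(t_j-\tau)\big]\\
&\le J_1T+(\overline mJ_1+r_0^2)\sqrt T+5\le J_2T-4,
\end{align*}
where the last step is \eqref{eq:T}. If $t_j-s\le\sqrt T$, the bound $Z(a,s)\le J_2T-4$ follows from \eqref{eq:crude} and \eqref{eq:T}. It therefore holds on all of $\Ball_{r_0}\times[t_{j-1},t_j]$.

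Finally, in \eqref{eq:Zstop} let $\tau$ be the earlier of $t_j$ and the first entrance into $\Ball_{r_0}$. The integral is nonpositive and the terminal term is at most $\max\{1,J_2T-4\}=J_2T-4$. This proves \eqref{eq:Z}.

e) \emph{Feasibility on a block.} On $\mathcal I_j$ define
\[
V_j=U_j+\Phi-J_2(t_j-t)-J_2T .
\]
On $\Ball_{r+1}$ we have $\|\nabla V_j\|<\bar\Lambda$, where $\bar\Lambda=K+1+\sup_{\Ball_{r+1}\times\R_{\ge0}}\|\nabla\Phi\|$. For $t\in[t_{j-1},t_j]$, both inequalities in \eqref{eq:V2} hold strictly. The first follows from \eqref{eq:Z} and $\Phi=0$ on $\Ball_{r_0}$, and the second from \eqref{eq:r} and $U_j\ge0$.

By Lemma~\ref{lem:smooth}(c), \eqref{eq:barrier2}, and \eqref{eq:mu}, for each $(e,\xi,t)\in\Ball_r\times\Ball_1\times\mathcal I_j$ there is $w$ such that $v=\hat\kappa(e,t,w)$ satisfies
\begin{equation}\label{eq:strict}
\gen_\sigma^vV_j+\ell(e,v)<J_2+2\varepsilon=J .
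\end{equation}
By continuity, the same $w$ works in a neighborhood of that point. Take a finite subcover with parameters $w_i$, and a smooth partition of unity $\{h_i\}$ subordinate to it. Set $k_j=\sum_ih_i\hat\kappa(e,t,w_i)$. The set $\cU(e,t)$ is convex, and the left-hand side of \eqref{eq:strict} is convex in $v$. Hence $k_j\in\cU(e,t)$, and \eqref{eq:strict} holds with $v=k_j$. Also, $k_j$ is continuous and is Lipschitz in $(e,\xi)$.

f) \emph{Joining the blocks.} Let $\psi_j=\exp(-V_j/\lambda)$ and $y_j=\psi_jk_j$. On $\Ball_{r+1}$ at time $t_j$, \eqref{eq:Z} for block $j+1$ and Lemma~\ref{lem:smooth}(a) for block $j$ give
\[
V_{j+1}-V_j=U_{j+1}-U_j-J_2T\le(V_0+J_2T-2)-(V_0-1)-J_2T=-1 .
\]
By continuity and compactness, there is $\delta_j\in(0,1)$ such that, on $[t_j-\delta_j,t_j]$, we have $\psi_{j+1}>\psi_j$ on $\Ball_{r+1}$ and $V_{j+1}$ still satisfies \eqref{eq:V2} strictly. By Lemma~\ref{lem:convex}, both pairs are strictly feasible on this interval. Let $\vartheta(t)$ be smooth and nondecreasing, equal to $0$ near $t_j-\delta_j$ and to $1$ near $t_j$. Set
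\[
(\psi,y)=(1-\vartheta)(\psi_j,y_j)+\vartheta(\psi_{j+1},y_{j+1})\quad\text{on }[t_j-\delta_j,t_j],
\]
and $(\psi,y)=(\psi_j,y_j)$ on the rest of $[t_{j-1},t_j]$. The constraints \eqref{eq:C2}--\eqref{eq:C5} are preserved by convexity. The matrix in \eqref{eq:C1} is a convex combination of two positive definite matrices, plus the term $\lambda\dot\vartheta(\psi_{j+1}-\psi_j)\ge0$ in its upper left entry. So $(\psi,y)$ is strictly feasible at level $J$ for all $t\ge0$.

g) \emph{Optimal values.} The controller of Theorem~\ref{thm:bound} is admissible, so \eqref{eq:avg} gives $\mathcal J_{cv}\ge J_\gamma^*$ for all parameters. Conversely, we have shown that $\mathcal J_{cv}\le J+n\bar\Lambda\sigma$ for $\Lambda=\bar\Lambda$, $\sigma\in(0,\bar\sigma]$, and $\lambda=2\gamma\sigma^2/L^2$. Letting $\sigma\to0$ and then $J\to J_\gamma^*$ proves the first equality in \eqref{eq:main}. The second follows from Lemma~\ref{lem:basic}(b).
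\end{IEEEproof}

\begin{remark}
No search over $\Lambda$ and $\lambda$ is needed. With $\Lambda=\sigma^{-1/2}$ and $\lambda=2\gamma\sigma^2/L^2$, Theorem~\ref{thm:main} gives $\lim_{r\to\infty}\limsup_{\sigma\to0}\mathcal J_{cv}=J_\gamma^*$. If $\lambda BB^\top\preceq2\gamma GG^\top$ everywhere for some $\lambda>0$, then $J_\gamma^*$ is approached with this fixed $\lambda$ and without dither.
\end{remark}

The constant $\Delta$ in \eqref{eq:expo} may be large. It can be controlled through the input sets.

\begin{corollary}\label{cor:keep}
Suppose Assumptions~\ref{as:plant} and~\ref{as:nominal} hold. For $\bar k,\varepsilon>0$, replace the input sets by
\[
\cU(e,t)=\{v:\ \|v-k_0\|\le\bar k(1+\|e\|),\ \ \nabla V_0^\top B(v-k_0)\le2\alpha\underline m\varepsilon\}.
\]
Then Theorem~\ref{thm:main} holds with $J_\gamma^*$ defined by these sets, and the controller of every feasible point satisfies
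\[
E\|e(t)\|^2\le\frac{c_0}{2\alpha\underline m}+\varepsilon+\frac{V_0(a,s)}{\underline m}\exp(-2\alpha(t-s)).
\]
\end{corollary}
\begin{IEEEproof}
Let $\varepsilon'=2\alpha\underline m\varepsilon$ and $\tilde w=\bar k(1+\|e\|)w$ with $\|w\|\le1$. The map $\kappa=k_0+\varepsilon'\tilde w/\max\{\varepsilon',\nabla V_0^\top B\tilde w\}$ parameterizes the new sets. It satisfies both assumptions with $w_0=0$ and a larger $L$. Since $\Delta\le\varepsilon'$, the bound follows from \eqref{eq:expo}.
\end{IEEEproof}

\section{Main Result 3: Finite-Dimensional Formulation and Pointwise Bounds}\label{sec:finite}
In this section the data $F,B,G,\kappa,V_0$ do not depend on $t$.

\subsection{Finite Semidefinite Programs}
Let $w_1,w_2,\dots$ be a dense sequence in $\cP$. The \emph{program of order $N$} has as unknowns polynomials $\psi(z)$ and $p_1(e,\xi),\dots,p_N(e,\xi)$ of degree at most $N$, with coefficients in $[-N,N]$. We impose the linear identity $\sum_ip_i(e,\xi)=\psi(e+\sigma\xi)$, set $y=\sum_ip_i\kappa(e,w_i)$, and replace \eqref{eq:C2} by $p_i\ge0$.

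Write \eqref{eq:C3} as an LMI by a Schur complement. Each pointwise inequality then has the form $\mathcal M(e,\xi)\succeq0$ on a compact set. Here $\mathcal M$ is affine in the coefficients, and is uniformly continuous in $(e,\xi)$ over their range. For each inequality, choose a finite net on which every value of $\mathcal M$ is approximated with error less than $N^{-2}$, whatever the coefficients. Require $\mathcal M\succeq N^{-2}I$ on the net. For fixed $J$, this is a finite SDP.

\begin{theorem}\label{thm:finite}
Suppose Assumptions~\ref{as:plant} and~\ref{as:nominal} and \eqref{eq:cover} hold, with time-invariant data. Every solution of the program of order $N$ is feasible for \eqref{eq:C1}--\eqref{eq:C5}. If $J>J_\gamma^*$ and the parameters are as in Theorem~\ref{thm:main}, the program has a solution for all sufficiently large $N$.
\end{theorem}
\begin{IEEEproof}
The margin on the net makes each inequality strict on its whole domain. In particular $p_i>0$, so $\psi>0$, and $y/\psi$ is a convex combination of points of $\cU(e)$. This proves the first claim.

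In the proof of Theorem~\ref{thm:main}, the objects attached to the blocks $j\ge2$ can be chosen as time translates of one another. The resulting pair is $T$-periodic for $t\ge T$. Average it over one period. The term $\partial_t\psi$ averages to zero, so by convexity we obtain a time-invariant strictly feasible pair $(\psi,y)$. By compactness, its strict inequalities survive perturbations of $\psi$ that are small in $C^2$ and perturbations of $y$ that are uniformly small.

By a partition of unity, $y/\psi$ is uniformly approximated by sums $\sum_{i\le N_0}h_i(e,\xi)\kappa(e,w_i)$, with continuous $h_i\ge0$ that add up to one. Mixing slightly with equal weights and applying the Weierstrass theorem, we may take the $h_i$ to be positive polynomials that add up to one. Replace $\psi$ by a polynomial close to it in $C^2$, and put $p_i=h_i\,\psi(e+\sigma\xi)$. All inequalities now hold with a positive margin. For $N>N_0$, set $p_i=N^{-2}$ for $N_0<i\le N$, and subtract the sum of these constants from $p_1$. This changes $p_1$ and $y$ by $O(1/N)$, so the result solves the program of order $N$ when $N$ is large.
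\end{IEEEproof}

\subsection{Pointwise Bounds under Nondegenerate Noise}
\begin{theorem}\label{thm:point}
Suppose Assumptions~\ref{as:plant} and~\ref{as:nominal} hold with time-invariant data, and $G(e)G(e)^\top\succ0$ for all $e$. For every $\varepsilon>0$, one of the finite programs above, with $\sigma=0$, yields a controller such that, for some $K_\varepsilon$,
\begin{equation}\label{eq:point}
E\|e(t)\|^2\le J_0^*+\varepsilon+K_\varepsilon(1+\|a\|^2)\exp(-2\alpha t)
\end{equation}
for all $t\ge0$ and all initial states $e(0)=a$. No admissible controller satisfies such a bound with a constant smaller than $J_0^*$ in place of $J_0^*+\varepsilon$.
\end{theorem}
\begin{IEEEproof}
The last claim is Lemma~\ref{lem:basic}(a) together with time invariance. For the first we use two known facts.
\begin{enumerate}
\item[(F1)] Consider a diffusion with Lipschitz coefficients and uniformly positive definite covariance on a ball, killed at the boundary. Its transition density has a positive lower bound for times in $[1/2,1]$ and endpoints in a smaller concentric ball~\cite{aronson}.
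\item[(F2)] Let a Markov kernel $P$ satisfy $PV_0\le\eta V_0+K$ with $\eta<1$. Suppose that, on each sublevel set of $V_0$, its transition laws dominate a common nonzero measure. Then $P$ has a unique invariant law $\pi$. Moreover, for some $K_1$ and $\eta_1<1$, we have $|P^j\varphi-\pi(\varphi)|\le K_1\eta_1^j(1+V_0)$ whenever $|\varphi|\le1+V_0$~\cite{hm}.
\end{enumerate}
Choose $\gamma>0$ and $J$ with $J_\gamma^*<J<J_0^*+\varepsilon/2$. For any $r$, \eqref{eq:cover} holds with $\sigma=0$ and small $\lambda$. So Theorem~\ref{thm:finite} gives a controller at level $J$. The error and the mode together form a time-homogeneous strong Markov process, with semigroup $P_t$. The inequality \eqref{eq:expo} holds from either mode, and gives the drift condition of (F2) for $P_1$.

Let $\|a\|\le\rho$, where $\rho\ge r_0$. By (F1), the uncontrolled diffusion reaches $\Ball_{r_0}$ by time $1/2$ without leaving $\Ball_{\rho+1}$, with probability bounded below. On $\Ball_{\rho+1}$, the term $Bv$ is $G$ times a bounded vector. By Girsanov's theorem and the Cauchy--Schwarz inequality, the same event has probability bounded below for the closed loop, started in either mode. On reaching $\Ball_{r_0}$, the controller is in the optimized mode. Apply the strong Markov property, and (F1) to the diffusion of that mode on $\Ball_r$. It follows that the law at time $1$ dominates a fixed multiple of Lebesgue measure on $\Ball_{r_0}$. Thus (F2) applies to $P_1$.

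By uniqueness, $\pi P_t=\pi$ for all $t$. Since $P_t\ell$ is bounded by a constant multiple of $1+V_0$ for $t\in[0,1]$, we obtain
\[
|P_t\ell-\pi(\ell)|\le K_2\eta_1^{t}(1+V_0)\quad\text{for all }t\ge0 .
\]
Together with \eqref{eq:avg}, this gives $\pi(\ell)\le J$. For $t\ge t^*$, the Markov property at time $t-t^*$ and \eqref{eq:expo} yield
\[
E\|e(t)\|^2\le J+K_2\eta_1^{t^*}\Big(1+\frac{c_0+\Delta}{2\alpha}+V_0(a)\exp(-2\alpha(t-t^*))\Big).
\]
Fix $t^*$ so large that the constant part is at most $J+\varepsilon/2$. This proves \eqref{eq:point} for $t\ge t^*$. For $t<t^*$ it follows from \eqref{eq:expo} after enlarging $K_\varepsilon$.
\end{IEEEproof}

\section{Analytical Example}\label{sec:example}
Consider regulation to the origin for
\[
de_1=(-e_1+v)\,dt,\qquad de_2=-e_2\,dt+\cos(\omega e_1)\,d\Wi .
\]
The noise and the input act in orthogonal directions, so the matching condition of \cite{kappen,todorov,leong} fails for every input weight.

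\subsection{Contraction-Metric Designs}
Under any controller, $E[e_2(t)^2]\ge e_2(0)^2\exp(-2t)$. Letting $e_2(0)\to\infty$ and then $t\to\infty$ shows that \eqref{eq:source} forces $\alpha\le1$. The noise bound is $1$. So the steady-state bounds of \cite[Thm.~4]{cvstem} and \cite[Thm.~2]{nscm} are at least $1/2$ for every metric.

The loss is also present in the controller. The best possible ratio $\overline m/\underline m=1$ forces $M=\nu I$ for some $\nu>0$, which gives $k_0=-\nu e_1$ for unit input weight. Then $e_1\to0$, and $E\|e\|^2\to1/2$.

\subsection{Lossless Design}
Take this $k_0$, with $V_0$ a multiple of $\|e\|^2$ and $\cU(e)=\{v:|v-k_0|\le1+\|e\|\}$. Both assumptions hold. For $\omega\ge(1+\nu)\pi/2$, the feedback $v=k_0+(1+\nu)\pi/(2\omega)$ is admissible. It drives $e_1$ exponentially to $\pi/(2\omega)$, where the noise vanishes. Hence
\[
J_0^*\le\frac{\pi^2}{4\omega^2}.
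\]
By Theorems~\ref{thm:bound}--\ref{thm:finite}, a finite SDP certifies a long-run average error below $3/\omega^2$. This improves on both the bound and the controller above by a factor of at least $\omega^2/6$.

The example also shows the role of the dither. The problem is invariant under $(e_1,\xi_1,v)\mapsto(-e_1,-\xi_1,-v)$, so a nonempty convex feasible set contains a symmetric point. Without dither, a symmetric Lipschitz feedback leaves the line $e_1=0$ invariant, and the error on that line tends to $1/2$. The dither lets a symmetric controller choose between the two good operating points $e_1=\pm\pi/(2\omega)$.

\section{Conclusion}\label{sec:conclusion}
Under Assumptions~\ref{as:plant} and~\ref{as:nominal}, the joint search for a Lyapunov function and a tracking feedback can be made convex at an arbitrarily small loss in the worst-case long-run mean squared error. This holds for time-varying systems, degenerate noise, and constrained inputs. For time-invariant data the programs can be taken finite, and with nondegenerate noise they give exponential bounds with a nearly optimal steady-state constant. Our polynomial bases and nets grow rapidly with the state dimension, and $\psi$ is badly scaled when $\lambda$ is small. Efficient implementations remain open, as does pointwise optimality for time-varying data or degenerate noise.

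\appendix[Proof of Lemma~\ref{lem:smooth}]
Here $K$ denotes constants that depend only on $L_1$, $T_1$, and the dimensions.

\emph{1) A smooth auxiliary problem.} Extend the data constantly in time outside $\mathcal I$, and mollify them in $(e,t)$. By uniform continuity, we obtain $\tilde b,\tilde\Gamma,\tilde c,\tilde\Psi$ within $\mu$ of the data. They have the same bounds and Lipschitz constants, and bounded continuous derivatives of all orders in $(e,t)$. Consider
\begin{equation}\label{eq:HJB}
\partial_tY+\min_{w\in\cP}\{\tilde b^\top\nabla Y+\tilde c\}+\tfrac12\Tr\big((\tilde\Gamma\tilde\Gamma^\top+\mu^2I)\nabla^2Y\big)=0,\qquad Y(\cdot,s_1)=\tilde\Psi .
\end{equation}
A uniformly parabolic HJB equation with such data and a compact control set has a solution $Y\in C^{2,1}$ that is bounded together with $\partial_tY$, $\nabla Y$, and $\nabla^2Y$. This solution is the optimal cost of the associated control problem~\cite[Secs.~IV.3 and IV.4]{fs}. Hence $0\le Y\le T_1\sup c+\sup\Psi$. Applying the same control and noise from two initial states and using Gronwall's inequality gives $\|\nabla Y\|\le K$, independently of $\mu$.

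\emph{2) Definition of $U$ and part (a).} Let $\theta=\mu^3$, let $\varphi$ be the centered Gaussian density with covariance $\theta\mu I$, and define
\[
U(z,t)=-\theta\log\int\exp(-Y(q,t)/\theta)\,\varphi(q-z)\,dq .
\]
Fix $(z,t)$ and put $H(q)=Y(q,t)+\|q-z\|^2/(2\mu)$. Write $\av{\cdot}$ for the average over $q$ with density proportional to $\exp(-H/\theta)$. This density has Gaussian decay, which justifies all differentiations and integrations by parts below. Since $\av{\nabla H}=0$,
\begin{equation}\label{eq:derivs}
\partial_tU=\av{\partial_tY},\qquad\nabla U=\frac{z-\av q}{\mu}=\av{\nabla Y},\qquad\nabla^2U=\frac I\mu-\frac{\Cov(q)}{\theta\mu^2}.
\end{equation}
Also $\av{(q-z)^\top\nabla H}=n\theta$, so $\av{\|q-z\|^2}/\mu\le n\theta+K\av{\|q-z\|^2}^{1/2}$. Therefore
\begin{equation}\label{eq:moments}
\av{\|q-z\|^2}\le K\mu^2,\qquad\av{\|\nabla H\|^2}\le K .
\end{equation}
Jensen's inequality, applied to the definition of $U$ and to the identity $\exp(U/\theta)=\av{\exp(Y/\theta)}$, gives
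\[
\av Y\le U\le\int Y(q,t)\varphi(q-z)\,dq .
\]
Thus $U$ obeys the same upper and lower bounds as $Y$, and $|U-Y|\le K\mu$. With \eqref{eq:derivs}, this proves (a).

\emph{3) Part (b).} On an extension of the probability space, let
$d\tilde e=\tilde b(\tilde e,t,w(t))dt+\tilde\Gamma(\tilde e,t)d\Wi+\mu\,d\Wi'$ with $\tilde e(s)=a$, where $\Wi'$ is an independent Wiener process. The inequalities of Doob and Gronwall give $E\sup_{[s,\tau]}\|e-\tilde e\|^2\le K\mu^2$. By It\^o's formula and \eqref{eq:HJB},
\[
Y(a,s)\le E\Big[\int_s^\tau\tilde c(\tilde e,t,w(t))\,dt+Y(\tilde e(\tau),\tau)\Big].
\]
Replacing $\tilde e,\tilde c,Y$ by $e,c,U$ changes each side by at most $K\mu$.

\emph{4) A second-order identity.} Let $g$ be a constant vector, and let $\tilde g(q)$ be a smooth vector field, bounded with its derivatives, with Jacobian $\tilde g'$. Put
\[
D=\tilde g^\top\nabla H-\theta\Div\tilde g,\qquad h=g^\top(q-\av q)/\mu .
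\]
Integration by parts gives $\av{Df}=\theta\av{\tilde g^\top\nabla f}$ for $f=D$ and for $f=h$. It also gives
\[
\av{(\tilde g'\tilde g)^\top\nabla H}=\theta\av{\Tr((\tilde g')^2)+\tilde g^\top\nabla\Div\tilde g}.
\]
From these relations and \eqref{eq:derivs},
\[
\frac{\av{D^2}}\theta=\Big\langle\tilde g^\top\nabla^2Y\tilde g+\frac{\|\tilde g\|^2}\mu+\theta\Tr((\tilde g')^2)\Big\rangle,\qquad
\frac{\av{Dh}}\theta=\frac{\av{\tilde g^\top g}}\mu,\qquad
\frac{\av{h^2}}\theta=\frac{\|g\|^2}\mu-g^\top\nabla^2Ug .
\]
Expanding $\av{(D-h)^2}$ yields
\begin{equation}\label{eq:bochner}
g^\top\nabla^2Ug=\av{\tilde g^\top\nabla^2Y\tilde g}+\frac{\av{\|g-\tilde g\|^2}}\mu+\theta\av{\Tr((\tilde g')^2)}-\frac{\av{(D-h)^2}}\theta .
\end{equation}
By \eqref{eq:derivs} we also have
\begin{equation}\label{eq:Dh}
D-h=g^\top(\nabla Y-\nabla U)+(\tilde g-g)^\top\nabla H-\theta\Div\tilde g .
\end{equation}

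\emph{5) Part (c).} Apply \eqref{eq:bochner} to the corresponding columns $g_i$ of $[\Gamma(e,t),\ \sigma I]$ and $\tilde g_i$ of $[\tilde\Gamma(q,t),\ \mu I]$, and put $Q=\sum_i\av{(D_i-h_i)^2}$. Since $\|z-e\|\le\sigma\le\mu$, each of
\[
\|g_i-\tilde g_i\|,\qquad\|b(e,t,w)-\tilde b(q,t,w)\|,\qquad|c(e,t,w)-\tilde c(q,t,w)|
\]
is at most $K(\mu+\|q-z\|)$. Let $w(q)$ be a Borel minimizer in \eqref{eq:HJB} at $(q,t)$, and let $\mathcal E(w)$ be the expression in braces in (c). Subtract the average of \eqref{eq:HJB} from $\av{\mathcal E(w(q))}$. By \eqref{eq:derivs}, \eqref{eq:moments}, and \eqref{eq:bochner},
\begin{equation}\label{eq:E}
\min_w\mathcal E(w)\le\av{\mathcal E(w(q))}\le K\mu-\frac Q{2\theta}+X,\qquad X=\av{b(e,t,w(q))^\top(\nabla U-\nabla Y)}.
\end{equation}

If $\sigma=\mu$, the last $n$ columns satisfy $g_i=\tilde g_i$ and are constant. Then \eqref{eq:Dh} gives $Q\ge\mu^2\av{\|\nabla Y-\nabla U\|^2}$, and so $X\le L_1\sqrt Q/\mu$. Maximizing over $Q$ gives $X-Q/(2\theta)\le L_1^2\theta/(2\mu^2)=L_1^2\mu/2$.

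If $\sigma=0$, we use $\av{\nabla U-\nabla Y}=0$ to subtract a fixed vector $b(e,t,w')$ from $b(e,t,w(q))$ in $X$. The hypothesis, \eqref{eq:Dh}, and \eqref{eq:moments} then give
\[
X\le\beta\av{\|\Gamma(e,t)^\top(\nabla Y-\nabla U)\|}\le\beta(\sqrt Q+K\mu).
\]
Hence $X-Q/(2\theta)\le\beta^2\theta/2+K\beta\mu$. In both cases \eqref{eq:E} proves (c).\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{cvstem} H.~Tsukamoto and S.-J. Chung, ``Robust controller design for stochastic nonlinear systems via convex optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~66, 2021, arXiv:2006.04359.
\bibitem{nscm} H.~Tsukamoto, S.-J. Chung, and J.-J.~E. Slotine, ``Neural stochastic contraction metrics for learning-based control and estimation,'' \emph{IEEE Control Syst. Lett.}, vol.~5, 2021, arXiv:2011.03168.
\bibitem{ls} W.~Lohmiller and J.-J.~E. Slotine, ``On contraction analysis for non-linear systems,'' \emph{Automatica}, vol.~34, 1998.
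\bibitem{pham} Q.-C. Pham, N.~Tabareau, and J.-J.~E. Slotine, ``A contraction theory approach to stochastic incremental stability,'' \emph{IEEE Trans. Autom. Control}, vol.~54, 2009.
\bibitem{dani} A.~P. Dani, S.-J. Chung, and S.~Hutchinson, ``Observer design for stochastic nonlinear systems via contraction-based incremental stability,'' \emph{IEEE Trans. Autom. Control}, vol.~60, 2015.
\bibitem{tutorial} H.~Tsukamoto, S.-J. Chung, and J.-J.~E. Slotine, ``Contraction theory for nonlinear stability analysis and learning-based control: A tutorial overview,'' \emph{Annu. Rev. Control}, vol.~52, 2021.
\bibitem{koo} S.~Koo, J.~G. Lee, and H.~Shim, ``Continuous-time stochastic contraction induced by common white noise,'' arXiv:2611.20256, 2026.
\bibitem{liu} Z.~Liu, L.~Ma, H.~Yu, and Y.~Chen, ``Concentration of stochastic system trajectories with time-varying contraction conditions,'' arXiv:2604.01403, 2026.
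\bibitem{ma} L.~Ma, Z.~Liu, G.~Chou, and Y.~Chen, ``Feedback motion planning for stochastic nonlinear systems with signal temporal logic specifications,'' arXiv:2605.02361, 2026.
\bibitem{fleming} W.~H. Fleming, ``Exit probabilities and optimal stochastic control,'' \emph{Appl. Math. Optim.}, vol.~4, 1978.
\bibitem{kappen} H.~J. Kappen, ``Linear theory for control of nonlinear stochastic systems,'' \emph{Phys. Rev. Lett.}, vol.~95, 2005.
\bibitem{todorov} E.~Todorov, ``Efficient computation of optimal actions,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~106, 2009.
\bibitem{leong} Y.~P. Leong, M.~B. Horowitz, and J.~W. Burdick, ``Linearly solvable stochastic control Lyapunov functions,'' \emph{SIAM J. Control Optim.}, vol.~54, 2016, arXiv:1410.0405.
\bibitem{bb} A.~G. Bhatt and V.~S. Borkar, ``Occupation measures for controlled Markov processes: Characterization and optimality,'' \emph{Ann. Probab.}, vol.~24, 1996.
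\bibitem{houska} B.~Houska, ``Convex operator-theoretic methods in stochastic control,'' arXiv:2305.17628, 2023.
\bibitem{lamperski} A.~Lamperski, K.~R. Ghusinga, and A.~Singh, ``Analysis and control of stochastic systems using semidefinite programming over moments,'' arXiv:1702.00422, 2017.
\bibitem{ppr} S.~Prajna, P.~A. Parrilo, and A.~Rantzer, ``Nonlinear control synthesis by convex optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~49, 2004.
\bibitem{korda} M.~Korda, D.~Henrion, and C.~N. Jones, ``Controller design and value function approximation for nonlinear dynamical systems,'' \emph{Automatica}, vol.~67, 2016, arXiv:1503.06650.
\bibitem{bahari} A.~Bahari Kordabad, R.~Majumdar, V.~R. Sathiyanarayana, and S.~Soudjani, ``Complete certificates for long-run average costs,'' arXiv:2611.36435, 2026.
\bibitem{ks} N.~N. Krasovskii and A.~I. Subbotin, \emph{Game-Theoretical Control Problems}. Springer, 1988.
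\bibitem{krylov} N.~V. Krylov, ``On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients,'' \emph{Probab. Theory Relat. Fields}, vol.~117, 2000.
\bibitem{prieur} C.~Prieur, ``Uniting local and global controllers with robustness to vanishing noise,'' \emph{Math. Control Signals Syst.}, vol.~14, 2001.
\bibitem{artstein} Z.~Artstein, ``Stabilization with relaxed controls,'' \emph{Nonlinear Anal.}, vol.~7, 1983.
\bibitem{cil} M.~G. Crandall, H.~Ishii, and P.-L. Lions, ``User's guide to viscosity solutions of second order partial differential equations,'' \emph{Bull. Amer. Math. Soc.}, vol.~27, 1992.
\bibitem{lmi} S.~Boyd, L.~El~Ghaoui, E.~Feron, and V.~Balakrishnan, \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.
\bibitem{aronson} D.~G. Aronson, ``Non-negative solutions of linear parabolic equations,'' \emph{Ann. Scuola Norm. Sup. Pisa}, vol.~22, 1968.
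\bibitem{hm} M.~Hairer and J.~C. Mattingly, ``Yet another look at Harris' ergodic theorem for Markov chains,'' in \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}. Birkh\"auser, 2011.
\bibitem{fs} W.~H. Fleming and H.~M. Soner, \emph{Controlled Markov Processes and Viscosity Solutions}, 2nd~ed. Springer, 2006.
\end{thebibliography}
\end{document}
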